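\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\TT}{\mathscr{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\half}{\tfrac12\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title{Estimating all Finite-Dimensional Copulas of a Time-Changed Brownian Motion: Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A time-changed Brownian motion is observed at frequency $n$. We show that its $d$-variate conditional copulas can be estimated, uniformly in all times and arguments, at the rate $\sqrt{\log n\,\log(d\wedge n)/n}$ for every $2\le d\le\infty$, and that no estimator has a better rate. We also prove a feasible central limit theorem in which $d$ may grow almost linearly in $n$.
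\end{abstract}

\section{Introduction}

By Sklar's Theorem, the joint distribution function $H$ of a random vector with continuous marginals $F_1,\dots,F_d$ factorizes as
\[
H(x)=C(F_1(x_1),\dots,F_d(x_d)),\quad x\in\R^d,
\]
for a unique copula $C$. If the coordinates are values of one process at $d$ instants, then $C$ describes its serial dependence. This point of view was developed for Markov processes in \cite{DNO}, and inference for copula-based time series was studied in \cite{CF}. For high-frequency estimation of a cross-sectional copula, that of several volatilities, see \cite{CLLP}.

The closest work to ours is that of Sauri and Zinn \cite{SZ}. They estimate the bivariate conditional copula $C(s,t;u,v)$ of a time-changed Brownian motion by substituting the realized variation for the clock. They prove consistency for fixed $(u,v)$, uniformly in $(s,t)$ but without a rate, and a central limit theorem at a fixed point with $s<t$. Uniformity in all four variables is examined there by simulation, which suggests an error of order $n^{-1/2}$.

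In this paper we determine the order of the uniform error, for the copulas of all dimensions at once. It is
\begin{equation}\label{rate}
\varepsilon_{n,d}:=\sqrt{\frac{\log n\,\log(d\wedge n)}{n}},\qquad 2\le d\le\infty .
\end{equation}
Thus the rate is $\sqrt{\log n/n}$ for the statistic simulated in \cite{SZ}, and $\log n/\sqrt n$ for the whole family of finite-dimensional copulas. The plug-in estimator attains it, and it is minimax optimal even if the volatility has any prescribed number of bounded derivatives. We also extend the central limit theorem to growing dimension and merging time points.

The problem is one of comparing two nearly singular Gaussian vectors on orthants, and the general inequalities of which we are aware do not give \eqref{rate}. Those of \cite{CCK,CCKK} involve at best the square root of the entrywise covariance error, which here is of order $n^{-1/4}$. The recent bound of Lopes and Masini \cite[Theorem 2.2]{LM} is nearly linear, but in the \emph{relative} error of the variances of sums and differences of coordinates. For two instants at distance $r$ this error is already of order $(nr)^{-1/2}$. We prove instead a comparison inequality adapted to changes of clock (Lemma \ref{compare}). Perturbations of the boundary, rather than of the clock, are studied in \cite{BN,LB}.

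Several of our tools are borrowed. We interpolate with Plackett's identity \cite{Pl}, and we bound boundary terms by an expected Gaussian maximum, in the spirit of \cite{CCK}. One step of Lemma \ref{hessian} is a relative version of the bound on the convex influence of a polytope in \cite{DNS}. The lower bound uses the second moment method with the overlap of two random planted structures, as in \cite{ACHZ}.

Section \ref{back} fixes the model and notation. Section \ref{results} states the results, and Section \ref{proofs} proves them.

\section{Background}\label{back}

We work on a probability space $(\Omega,\mathcal F,\P)$. The standard normal distribution function and density are $\Phi$ and $\varphi$. Inequalities between vectors are coordinatewise, and $\half=(\frac12,\dots,\frac12)$.

\subsection{Copulas of a time-changed Brownian motion}

As in \cite{SZ}, let $X_t=W_{T_t}$, where $W$ is a Brownian motion and $T$ is a finite, continuous, non-decreasing process with $T_0=0$, independent of $W$. For $0<a_1\le\dots\le a_d$ and $u\in[0,1]^d$ put
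\[
\Psi(a;u):=\P\big(W_{a_j}\le\sqrt{a_j}\,\Phi^{-1}(u_j),\ j=1,\dots,d\big).
\]
This function is continuous, and it is smooth in $a$ where the $a_j$ are distinct. If $\bt=(t_1,\dots,t_d)$ is non-decreasing and $T_{t_1}>0$, the conditional copula of $(X_{t_1},\dots,X_{t_d})$ given $T$ is
\[
C(\bt;u):=\Psi(T_{t_1},\dots,T_{t_d};u).
\]
For $d=2$ this is the object studied in \cite{SZ}. We set $a_0=0$ and $g_k=a_k-a_{k-1}$. The derivative of $\Psi$ with respect to $g_k$, the other increments being fixed, is
\[
\gamma_k(a;u):=\sum_{j\ge k}\partial_{a_j}\Psi(a;u).
\]

\subsection{Realized variation and convergence}

We write $\Delta_i^nZ=Z_{i/n}-Z_{(i-1)/n}$ and $[X]^n_t=\sum_{1\le i\le nt}(\Delta_i^nX)^2$. Given $T$, we have $\Delta_i^nX=\sqrt{v_i}\,\zeta_i$, where $v_i=\Delta_i^nT$ and the $\zeta_i$ are independent standard normal.

Let $I$ be a set of consecutive indices with $\max_Iv_i\le\delta$ and $\sum_Iv_i\le x$. Let $R_I$ be the largest absolute value of a sum of $v_i(\zeta_i^2-1)$ over an initial segment of $I$. The exponential moment bound behind \cite[Lemma 1]{LaM} and Doob's inequality give
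\begin{equation}\label{bern}
\P\big(R_I>2\sqrt{\delta xy}+2\delta y\mid T\big)\le2e^{-y},\quad y>0.
\end{equation}

Stable convergence $\xi_n\xrightarrow{s.d}\xi$ means that $\E[\chi f(\xi_n)]\to\E[\chi f(\xi)]$ for all bounded continuous $f$ and bounded $\mathcal F$-measurable $\chi$, where $\xi$ lives on an extension of the space. In such limits $N(0,1)$ denotes a standard normal variable independent of $\mathcal F$.

\section{Estimating the conditional copulas of $X$}\label{results}

Fix $0<t_0<\TT$ and suppose that $X_{i/n}$ is observed for $0\le i\le n\TT$. The $d$-variate version of the estimator of \cite{SZ} is
\[
C^n(\bt;u):=\Psi([X]^n_{t_1},\dots,[X]^n_{t_d};u),
\]
with an arbitrary copula used if $[X]^n_{t_1}=0$. We measure errors by
\[
\rho_d(C',C):=\sup_{t_0\le t_1\le\dots\le t_d\le\TT}\ \sup_{u\in[0,1]^d}|C'(\bt;u)-C(\bt;u)|,\qquad\rho_\infty:=\sup_d\rho_d .
\]
The first result needs no further assumption on the clock. It is stated in terms of the mesh
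\[
\delta_n:=\sup\{T_t-T_s:0\le s\le t\le\TT,\ t-s\le1/n\}.
\]

\begin{theorem}\label{upper}
For $0<\alpha<\beta$ there is $c=c(\alpha,\beta)$ with the following property. For all $n$ and $\delta\in(0,\frac12]$, on the event $\{T_{t_0}\ge\alpha,\ T_\TT\le\beta,\ \delta_n\le\delta\}$,
\[
\P\Big(\rho_d(C^n,C)\le c\sqrt{\delta\log(1/\delta)\log(d\wedge\delta^{-1})}\ \text{ for all }2\le d\le\infty\ \Big|\ T\Big)\ge1-\delta .
\]
Consequently, if $\P(T_{t_0}>0)=1$, then $\rho_\infty(C^n,C)\xrightarrow{\P}0$. If in addition $T_t=\int_0^t\sigma_s^2ds$ with $\sigma$ c\`adl\`ag, then
\[
\sup_{2\le d\le\infty}\rho_d(C^n,C)/\varepsilon_{n,d}=O_\P(1).
\]
\end{theorem}

We turn to the limit distribution. For each $n$ choose, deterministically, a dimension $d=d_n\ge2$, times $t_0\le t_1<\dots<t_d\le\TT$ and a point $u\in(0,1)^d$. All of them may depend on $n$. Put
\[
r_n:=T_{t_0}\wedge\min_{2\le k\le d}(T_{t_k}-T_{t_{k-1}}),
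\]
and let $I_1=\{i:0<i\le nt_1\}$ and $I_k=\{i:nt_{k-1}<i\le nt_k\}$ for $k\ge2$. Write $\gamma_k$ and $\hat\gamma_k$ for the values of $\gamma_k(\cdot\,;u)$ at $(T_{t_j})_j$ and $([X]^n_{t_j})_j$, and define
\[
V_n:=2n\sum_{k=1}^d\gamma_k^2\sum_{i\in I_k}(\Delta_i^nT)^2,\qquad
\hat V_n:=\frac{2n}3\sum_{k=1}^d\hat\gamma_k^2\sum_{i\in I_k}(\Delta_i^nX)^4 .
\]

\begin{theorem}\label{clt}
Let $T_t=\int_0^t\sigma_s^2ds$ with $\sigma$ c\`adl\`ag, and assume that almost surely
\begin{equation}\label{sep}
nr_n/(d_n\wedge\log n)^7\to\infty .
\end{equation}
Then $\limsup_nV_n<\infty$ almost surely, and
\begin{equation}\label{expansion}
\sqrt n\,[C^n(\bt;u)-C(\bt;u)]=\sqrt n\sum_{k=1}^d\gamma_k\sum_{i\in I_k}\big((\Delta_i^nX)^2-\Delta_i^nT\big)+o_\P(1).
\end{equation}
If $V_n\to V$ almost surely, the left-hand side converges stably to $\sqrt V\,N(0,1)$.
\end{theorem}

The studentized version does not require $V_n$ to converge.

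\begin{corollary}\label{feasible}
In the setting of Theorem \ref{clt}, condition \eqref{sep} implies $\hat V_n-V_n\xrightarrow{\P}0$. If also $\liminf_nV_n>0$ almost surely, then
\[
\sqrt{n/\hat V_n}\,[C^n(\bt;u)-C(\bt;u)]\xrightarrow{s.d}N(0,1).
\]
\end{corollary}

Taking $d=2$ with fixed times and arguments recovers, for the model of Section \ref{back}, Theorem 2 and Corollary 1 of \cite{SZ}. If $\sigma^2$ is bounded away from zero, \eqref{sep} allows $o(n/\log^7n)$ equally spaced times in $[t_0,\TT]$.

\subsection{Optimality}

For an integer $m\ge0$, let $\mathcal S_m$ be the set of deterministic clocks $T_t=\int_0^t\sigma_s^2ds$ such that $\sigma^2\in C^m[0,\TT]$, and $\sigma^2-1$ and its first $m$ derivatives are bounded in absolute value by $\frac12$. Theorem \ref{upper} gives the rate $\varepsilon_{n,d}$ uniformly over $\mathcal S_m$. The next theorem matches it.

\begin{theorem}\label{lower}
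(i) There are $c>0$ and $n_0$, depending only on $m,t_0,\TT$, such that for all $n\ge n_0$, all $2\le d\le\infty$ and every estimator $\hat C$,
\[
\sup_{T\in\mathcal S_m}\P_T\big(\rho_d(\hat C,C)\ge c\,\varepsilon_{n,d}\big)\ge\tfrac14 .
\]
(ii) If $X$ is a standard Brownian motion, then for every sequence $2\le d_n\le\infty$ both $\rho_{d_n}(C^n,C)/\varepsilon_{n,d_n}$ and its reciprocal are $O_\P(1)$.
\end{theorem}

By (ii), even for $d=2$ the field $\sqrt n(C^n-C)$ is not bounded in probability in the supremum norm. So there is no functional central limit theorem in that norm on the whole domain.

For bounded $d_n$, condition \eqref{sep} reads $nr_n\to\infty$, and this cannot be relaxed to $nr_n\ge k$ for any fixed integer $k$. Indeed, for $d=2$,
\[
\Psi(a;\half)=\tfrac12-\tfrac1{2\pi}\arctan\sqrt{g_2/a_1}.
\]
With $T_t=t$, $t_1=\lceil nt_0\rceil/n$ and $t_2=t_1+k/n$, the limit of $\sqrt n(C^n-C)$ is therefore the non-Gaussian variable $(\sqrt k-(\zeta_1^2+\dots+\zeta_k^2)^{1/2})/(2\pi\sqrt{t_0})$. We do not claim that the exponent $7$ is optimal when $d_n\to\infty$.

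\section{Proofs}\label{proofs}

We first prove five lemmas. In Lemmas \ref{faces}--\ref{hessian}, $c$ denotes constants that depend only on $\alpha,\beta$ and may change from line to line.

Let $\alpha\le a_1<\dots<a_d\le\beta$, $u\in(0,1)^d$ and $z_j=\Phi^{-1}(u_j)$. The vector $U_j=W_{a_j}/\sqrt{a_j}$ has covariances $\Sigma_{ij}=\sqrt{a_i/a_j}$ for $i\le j$. Put $F(z)=\P(U\le z)$ and, for $i<j$, $\nu_{ij}=\partial_i\partial_jF(z)>0$. Write $\partial_D$ for the derivative with respect to $a$ in the direction $D\in\R^d$. Plackett's identity $\partial F/\partial\Sigma_{ij}=\nu_{ij}$ \cite{Pl} gives
\begin{equation}\label{plackett}
\partial_D\Psi=\sum_{i<j}\nu_{ij}\,\partial_D\Sigma_{ij},\qquad
\partial_D\Sigma_{ij}=\frac{\Sigma_{ij}}2\Big(\frac{D_i}{a_i}-\frac{D_j}{a_j}\Big).
\end{equation}
Hence
\begin{equation}\label{first}
|\partial_D\Psi|\le c\sum_{i<j}\nu_{ij}|D_j-D_i|+c\|D\|_\infty\sum_{i<j}\nu_{ij}(a_j-a_i).
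\end{equation}
For $i<k$ let $m_{ik}=\sum_{j\ge k}\nu_{ij}$, and set
\[
N_i^2:=\sum_{k>i}g_km_{ik}^2=\sum_{j,l>i}\nu_{ij}\nu_{il}\,(a_{j\wedge l}-a_i).
\]

\begin{lemma}\label{faces}
We have
\[
\sum_iN_i\le c\sqrt{\log d},\qquad\sum_{i<j}\nu_{ij}(a_j-a_i)\le c,\qquad\sum_kg_k\gamma_k^2\le c .
\]
Moreover $|F(z)-F(z')|\le c\|z-z'\|_\infty$, also when some $a_j$ coincide.
\end{lemma}

\begin{proof}
Write $S_j=W_{a_j}-W_{a_1}=\sum_{k=2}^j\sqrt{g_k}\,\xi_k$ with independent standard normal $\xi_k$. For $b\in\R^d$ let $Y=\min_j(b_j-S_j)$. Integrating out $W_{a_1}$,
\[
G(b):=\P(W_{a_j}\le b_j\text{ for all }j)=\E\,\Phi(Y/\sqrt{a_1}).
\]
Since $F(z)=G(b)$ for $b_j=\sqrt{a_j}z_j$, this proves the last assertion.

For distinct $a_j$ the minimizing index $J$ is almost surely unique. Gaussian integration by parts gives
\[
-\E[\xi_k\Phi(Y/\sqrt{a_1})]=\sqrt{g_k}\sum_{j\ge k}\partial_jG(b).
\]
Differentiate in $b_i$, $i<k$, and use $\nu_{ij}=\sqrt{a_ia_j}\,\partial_i\partial_jG$. We obtain
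\[
\sqrt{g_k}\,m_{ik}\le\beta a_1^{-1/2}\,\E\big[-\xi_k\,\varphi(Y/\sqrt{a_1})\one_{\{J=i\}}\big].
\]
Multiply by weights $w_{ik}\ge0$ and sum. By the symmetry of $\xi$,
\begin{equation}\label{weights}
\sum_{i<k}w_{ik}\sqrt{g_k}\,m_{ik}\le c\,\E\max_{i\le d}\sum_{k>i}w_{ik}\xi_k .
\end{equation}
Here we used that the maximum is non-negative, the sum for $i=d$ being empty.

Take $w_{ik}=\sqrt{g_k}m_{ik}/N_i$. The maximum is then over $d$ centered Gaussian variables of variance at most one, which gives the first bound.

Next take $w_{ik}=w_k$ with $\sum_kw_k^2=1$. By Doob's inequality the expectation in \eqref{weights} is at most $2$. Thus $e_k:=\sum_{i<k\le j}\nu_{ij}$ satisfies $\sum_kg_ke_k^2\le c$. It follows that $\sum_{i<j}\nu_{ij}(a_j-a_i)=\sum_kg_ke_k\le c$. Finally, \eqref{first} with $D_j=\one_{\{j\ge k\}}$ gives $|\gamma_k|\le ce_k+c$, whence the third bound.
\end{proof}

We shall use the bound on $\sum_iN_i$ through the following inequality. Let $p_j\ge0$ and $x_j>0$, let $\omega\ge0$ be non-decreasing, and let $\mathcal Q$ be the set of $q\in\mathbb Z$ such that $(2^{q-1},2^q]$ contains some $x_j$. Then
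\begin{equation}\label{dyadic}
\sum_jp_j\omega(x_j)\le\Big(2\sum_{j,l}p_jp_l(x_j\wedge x_l)\Big)^{1/2}\Big(\sum_{q\in\mathcal Q}2^{-q}\omega(2^q)^2\Big)^{1/2}.
\end{equation}
To see this, let $P_q$ be the sum of the $p_j$ with $x_j\in(2^{q-1},2^q]$. The left-hand side is at most $\sum_qP_q\omega(2^q)$, and the double sum is at least $\sum_q2^{q-1}P_q^2$. Now apply the Cauchy--Schwarz inequality.

For non-decreasing $a,a'\in\R^d$ put $D=a'-a$, $\lambda=a+a'$ and
\begin{gather*}
\omega_i(x):=\max\{|D_j-D_i|:j\ge i,\ \lambda_j-\lambda_i\le x\},\\
\mathcal D(a,a'):=\|D\|_\infty+\max_i\Big(\sum_{q\in\mathbb Z}2^{-q}\omega_i(2^q)^2\Big)^{1/2}.
\end{gather*}
Note that $\omega_i(x)\le x$, and that deleting coordinates does not increase $\mathcal D$.

\begin{lemma}\label{compare}
For non-decreasing $a,a'\in[\alpha,\beta]^d$, $u\in[0,1]^d$ and $\delta\in(0,\frac12]$,
\begin{align}
|\Psi(a';u)-\Psi(a;u)|&\le c\sqrt{\log d}\;\mathcal D(a,a'),\label{comp1}\\
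|\Psi(a';u)-\Psi(a;u)|&\le c\sqrt{\log(1/\delta)}\;\mathcal D(a,a')+c\sqrt\delta .\label{comp2}
\end{align}
\end{lemma}

\begin{proof}
By continuity we may take $u\in(0,1)^d$. If $\lambda_j=\lambda_{j+1}$, the two coordinates coincide under both clocks, and the one with the larger argument can be deleted. So we may assume that $a+\theta D$ is strictly increasing for $0<\theta<1$. Its increments are at least $\theta\wedge(1-\theta)$ times those of $\lambda$.

At the point $a+\theta D$, apply \eqref{dyadic} with $p_j=\nu_{ij}$ and $x_j=\lambda_j-\lambda_i$, $j>i$. This gives
\[
\sum_{j>i}\nu_{ij}|D_j-D_i|\le\sqrt2\,(\theta\wedge(1-\theta))^{-1/2}N_i\,\mathcal D(a,a').
\]
Sum over $i$, use \eqref{first} and Lemma \ref{faces}, and integrate over $\theta$. This proves \eqref{comp1}.

For \eqref{comp2}, cut $[\alpha,\beta]$ into at most $c\delta^{-2}$ intervals of length at most $\delta^2$. Group the indices $j$ according to the pair of intervals containing $a_j$ and $a'_j$. By monotonicity there are at most $c\delta^{-2}$ groups. In each group keep one index with the smallest $u_j$, and let $\tilde F$ be the distribution function of the kept coordinates of $U$.

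The oscillation of $x\mapsto W_x/\sqrt x$ on one interval has eighth moment at most $c\delta^8$. So all these oscillations are at most $\sqrt\delta$, except on an event of probability at most $c\delta^2$. Therefore
\[
\tilde F(z-\sqrt\delta\,\one)-c\delta^2\le F(z)\le\tilde F(z).
\]
By Lemma \ref{faces}, the deletion changes $\Psi(a;u)$ by at most $c\sqrt\delta$. The same holds for $a'$. Apply \eqref{comp1} to the kept coordinates.
\end{proof}

\begin{lemma}\label{noise}
Let $T$ be deterministic with $T_\TT\le\beta$ and $\delta_n\le\delta$, where $\delta$ is an integer power of $2$, sufficiently small in terms of $\beta$. With probability at least $1-\delta^2$, simultaneously for all $d$ and $0\le t_1\le\dots\le t_d\le\TT$,
\[
\mathcal D\big((T_{t_j})_j,([X]^n_{t_j})_j\big)\le c\sqrt{\delta\log(1/\delta)} .
\]
\end{lemma}

\begin{proof}
Put $\ell=\log(1/\delta)\ge1$ and $x_q=2^q\delta$. We have
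\begin{equation}\label{split}
[X]^n_t-T_t=\sum_{i\le nt}v_i(\zeta_i^2-1)-B_t,\qquad0\le B_t\le\delta .
\end{equation}
For integers $0\le p\le\beta/\delta$ and $l\ge0$, let $I_{p,l}$ be the set of $1\le i\le n\TT$ such that $T_{i/n}-p\delta$ lies in $[0,2\delta]$ if $l=0$, and in $(x_l,2x_l]$ if $l\ge1$. For fixed $p$ these are disjoint sets of consecutive indices. At most $c\ell$ of them are non-empty, and $\sum_{I_{p,l}}v_i\le3x_l$.

Define $Y_{p,l}\ge0$ by
\[
R_{I_{p,l}}=2\sqrt{3\delta x_lY_{p,l}}+2\delta Y_{p,l},
\]
with $Y_{p,l}=0$ for empty sets. These variables are independent in $l$, and $\E e^{Y_{p,l}/2}\le3$ by \eqref{bern}. Markov's inequality and a union bound over $p$ show that, with probability at least $1-\delta^2$,
\[
\sum_lY_{p,l}\le c\ell\quad\text{for all }p .
\]
We work on this event. Taking $p=0$ gives $\|D\|_\infty\le\delta+\sum_lR_{I_{0,l}}\le c\sqrt{\delta\ell}$.

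Fix $i$ and let $p=\lfloor T_{t_i}/\delta\rfloor$. If $q\ge0$, $j\ge i$ and $\lambda_j-\lambda_i\le x_q$, then all sampling indices in $(nt_i,nt_j]$ lie in $\bigcup_{l\le q}I_{p,l}$. Hence
\[
\omega_i(x_q)\le\delta+2\sum_{l\le q}R_{I_{p,l}}\le c\delta\ell+c\sum_{l\le q}\sqrt{\delta x_lY_{p,l}} .
\]
Use this when $x_q\ge\delta\ell$, and use $\omega_i(x_q)\le x_q$ otherwise. By Young's convolution inequality,
\[
\sum_{q\in\mathbb Z}\frac{\omega_i(x_q)^2}{x_q}\le c\delta\ell+c\delta\sum_{q\ge0}\Big(\sum_{l\le q}2^{(l-q)/2}\sqrt{Y_{p,l}}\Big)^2\le c\delta\ell .\qedhere
\]
\end{proof}

The central limit theorem requires a bound on second derivatives. For $\alpha\le a_1<\dots<a_d\le\beta$ and $D\in\R^d$ put $D_0=0$ and
\[
r:=\min_{1\le k\le d}g_k,\qquad\Lambda:=d\wedge\log(e+1/r),\qquad
\langle D\rangle:=\max_{0\le i<j\le d}\frac{|D_j-D_i|}{\sqrt{a_j-a_i}} .
\]
Since $d\le\beta/r$, we have $\log d\le c\Lambda$.

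\begin{lemma}\label{hessian}
For $u\in(0,1)^d$ and $D,E\in\R^d$,
\[
|\partial_D\Psi|\le c\Lambda\langle D\rangle,\qquad
|\partial_E\partial_D\Psi|\le c\Lambda^{5/2}r^{-1/2}\langle D\rangle\langle E\rangle .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction.} Let $\mu_{ij}=(1-\Sigma_{ij}^2)^{1/2}\nu_{ij}=((a_j-a_i)/a_j)^{1/2}\nu_{ij}$. For fixed $i$, the numbers $a_j-a_i$, $j>i$, occupy at most $c\Lambda$ dyadic intervals. So \eqref{dyadic} with $\omega(x)=\sqrt x$ and Lemma \ref{faces} give
\begin{equation}\label{summu}
\sum_{i<j}\mu_{ij}\le c\sqrt\Lambda\sum_iN_i\le c\Lambda .
\end{equation}
From \eqref{plackett},
\[
|\partial_D\Sigma_{ij}|\le c\langle D\rangle\sqrt{a_j-a_i},\qquad
|\partial_E\partial_D\Sigma_{ij}|\le c\langle D\rangle\langle E\rangle\sqrt{a_j-a_i}.
\]
This proves the first bound.

Put $\ell_{ij}=\log(d/\mu_{ij})$. As $\mu_{ij}\le1/(2\pi)$, we have $\ell_{ij}\ge1$. Separating the terms with $\mu_{ij}<d^{-4}$, we get $\sum_{i<j}\mu_{ij}\ell_{ij}\le c\Lambda^2$ from \eqref{summu}. The second bound therefore follows by differentiating \eqref{plackett}, once we show that
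\begin{equation}\label{lognu}
|\partial_E\log\nu_{ij}|\le c\,\epsilon\sqrt\Lambda\,\ell_{ij},\qquad\epsilon:=\langle E\rangle/\sqrt r .
\end{equation}

\emph{Step 2: the precision matrix.} Let $Q=\Sigma^{-1}$ and $|x|_Q^2=x^\top Qx$. By the Markov property,
\[
|x|_Q^2=x_1^2+\sum_{k\ge2}\frac{(x_k-\Sigma_{k-1,k}x_{k-1})^2}{1-\Sigma_{k-1,k}^2}.
\]
Expanding and telescoping, we obtain
\begin{equation}\label{precision}
|x|_Q^2=\frac{x_1^2+x_d^2}2+\sum_{k=2}^d\bigg[\frac{\sqrt{a_{k-1}a_k}}{g_k}(x_k-x_{k-1})^2+\frac{g_k\,(x_k^2+x_{k-1}^2)}{2(\sqrt{a_k}+\sqrt{a_{k-1}})^2}\bigg].
\end{equation}
Both $|\partial_E\log g_k|$ and $|\partial_E\log a_k|$ are at most $\epsilon$, and all coefficients in \eqref{precision} are positive. Hence $-2\epsilon Q\preceq\partial_EQ\preceq2\epsilon Q$ as quadratic forms.

Fix $i<j$ and write $\ell=\ell_{ij}$. Let $\E^*$ denote expectation given $U_i=z_i$, $U_j=z_j$ and $U\le z$. Let $m^*$ and $\Sigma^*$ be the corresponding mean and covariance of $U$. Conditioning a Gaussian vector on a convex set does not increase its covariance matrix \cite{BL}, so $\Sigma^*\preceq\Sigma$. Since $\nu_{ij}$ is the integral of the density of $U$ over the conditioning set,
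\[
2\,\partial_E\log\nu_{ij}=\operatorname{tr}\big((\partial_EQ)(\Sigma-\Sigma^*)\big)-m^{*\top}(\partial_EQ)m^* .
\]
Consequently
\begin{equation}\label{score}
\begin{aligned}
|\partial_E\log\nu_{ij}|&\le\epsilon\big(\operatorname{tr}(Q(\Sigma-\Sigma^*))+|m^*|_Q^2\big)\\
&=\epsilon\big(d-\E^*|U|_Q^2+2|m^*|_Q^2\big).
\end{aligned}
\end{equation}

\emph{Step 3: the conditional mean.} Given only $U_i=z_i$ and $U_j=z_j$, write $U=w+Z$, where $w$ is the conditional mean. Then $Z$ has density proportional to $e^{-|x|_Q^2/2}$ on the subspace $\{x_i=x_j=0\}$, and $w$ is $Q$-orthogonal to this subspace. Put $y=z-w$ and $p=p(y)=\P(Z_l\le y_l,\ l\ne i,j)$, with $p=1$ if $d=2$. Then $\mu_{ij}=(2\pi)^{-1}e^{-|w|_Q^2/2}p$, so
\[
\ell\ge\tfrac12|w|_Q^2+\log(d/p).
\]
For $v=\E^*Z$, Jensen's inequality gives $e^{|v|_Q^2}\le\E^*e^{v^\top QZ}\le e^{|v|_Q^2/2}/p$. Thus
\[
|m^*|_Q^2=|w|_Q^2+|v|_Q^2\le2\ell .
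\]
Translating and dilating the density of $Z$ gives, for $\eta$ in the subspace,
\[
\eta\cdot\nabla p=-p\,\eta^\top Qv,\qquad y\cdot\nabla p=p\,(d-2-\E^*|Z|_Q^2).
\]
As $\E^*|U|_Q^2\ge\E^*|Z|_Q^2$, it remains by \eqref{score} to prove $y\cdot\nabla p\le cp\sqrt\Lambda\,\ell$.

\emph{Step 4: the dilation term.} Let $s_l^2=\operatorname{Var}Z_l$ and $\eta_l=(\operatorname{dist}(a_l,\{a_i,a_j\})/\alpha)^{1/2}$. Then $s_l^2\le(1-\Sigma_{li}^2)\wedge(1-\Sigma_{lj}^2)\le\eta_l^2$.

Each term $(\eta_k-\eta_{k-1})^2/g_k$ is at most $c$. If neither $k-1$ nor $k$ belongs to $\{i,j\}$, it is also at most
\[
c\int_{a_{k-1}}^{a_k}\frac{dx}{\operatorname{dist}(x,\{a_i,a_j\})},
\]
by Cauchy--Schwarz, and the distance in this integral is at least $r$. Thus \eqref{precision} gives $|\eta|_Q^2\le c\Lambda$. Since $\partial_lp\ge0$,
\[
\sum_ls_l\partial_lp\le\eta\cdot\nabla p\le p\,|\eta|_Q|v|_Q\le cp\sqrt{\Lambda\ell}.
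\]
So the indices with $y_l\le2\sqrt\ell\,s_l$ contribute at most $cp\sqrt\Lambda\,\ell$ to $y\cdot\nabla p$. For each other index,
\[
y_l\partial_lp\le(y_l/s_l)\varphi(y_l/s_l)\le e^{-y_l^2/(4s_l^2)}\le e^{-\ell}\le p/d .
\]
This proves \eqref{lognu}.
\end{proof}

For the lower bound we hide extra volatility in the gaps of a Cantor-type set. Take integers $K\ge1$ and $R\ge16$, and lengths $h_k=(3R)^{-k}h_0$. Start from one \emph{cell} of level $0$, an interval of length $h_0$ in $[t_0,\TT]$. A cell of level $k-1$ is cut into $R$ equal \emph{slots}, and each slot into thirds of length $h_k$. The outer thirds are cells of level $k$, and the open middle third is a \emph{gap} of level $k$. All gaps, of all levels, are pairwise disjoint.

A \emph{tree} $\tau$ selects one slot in the initial cell, then one slot in each of the two cells of that slot, and so on for $K$ rounds. It thereby selects $2^{k-1}$ gaps of level $k$ for $1\le k\le K$, and $2^K$ cells of level $K$. Let $\bt^\tau=(t_1<\dots<t_{2^K})$ be the left endpoints of the latter cells.

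Fix a smooth $\psi$ supported in $(0,1)$, with $0\le\psi\le1$ and $\int\psi=\frac12$. For $0<\kappa\le\frac12\sqrt{h_K}$ set
\[
q_\tau(t)=\kappa h_k^{-1/2}\psi\big((t-x)/h_k\big)\quad\text{on each selected gap }(x,x+h_k),
\]
and $q_\tau=0$ elsewhere. Let $T^\tau_t=t+\int_0^tq_\tau$. Denote the copulas of this clock by $C_\tau$, and those of $T_t=t$ by $C_0$.

\begin{lemma}\label{tree}
There are $c,h^*>0$, depending only on $t_0$ and $\TT$, such that for $h_0\le h^*$ and every tree $\tau$,
\[
C_0(\bt^\tau;\half)-C_\tau(\bt^\tau;\half)\ge c\,\kappa K .
\]
\end{lemma}

\begin{proof}
For $\theta\in[0,1]$ let $a_j=t_j+\theta\int_0^{t_j}q_\tau$. Then $a_1=t_1$. For $j\ge2$, exactly one selected gap lies between $t_{j-1}$ and $t_j$. If $k(j)$ is its level, then
\[
h_{k(j)}\le g_j\le4h_{k(j)},\qquad dg_j/d\theta=\tfrac12\kappa\sqrt{h_{k(j)}} .
\]
Put $S_j=W_{a_j}-W_{a_1}$, $M=\max_jS_j$ and $f(x)=\Phi(-x/\sqrt{t_1})$, so that $\Psi(a;\half)=\E f(M)$. Let
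\[
M_j^-=\max_{i<j}S_i,\qquad Z_j=\Big(\max_{i\ge j}S_i-S_j\Big)-(M_j^--S_{j-1}).
\]
The increment $\xi=S_j-S_{j-1}\sim N(0,g_j)$ is independent of $(M_j^-,Z_j)$, and $M=M_j^-+(Z_j+\xi)_+$. The heat equation for the density of $\xi$ gives
\[
\frac{\partial\Psi}{\partial g_j}=\frac12\E\Big[f'(M_j^-)\,g_j^{-1/2}\varphi(Z_j/\sqrt{g_j})\Big]+\frac12\E\big[f''(M)\one_{\{Z_j+\xi>0\}}\big].
\]
Now $0\le M_j^-\le M$, $f''$ is bounded, and $\sum_j\sqrt{h_{k(j)}}\le\sqrt{h_0}$. Hence
\begin{equation}\label{slope}
-\frac{d\Psi}{d\theta}\ge c_1\kappa\,\E\Big[e^{-M^2/(2t_0)}\sum_{j\ge2}e^{-Z_j^2/(2h_{k(j)})}\Big]-c_2\kappa\sqrt{h_0}.
\end{equation}

For $i\le2^K$ and $k\le K$, the point $t_i$ lies in one slot selected in round $k$. Let $j_k(i)$ be the index $j$ of the gap of that slot. Let $Y^i\in\R^{2K}$ have the coordinates
\[
(S_i-S_{j_k(i)})/\sqrt{h_k},\qquad(S_i-S_{j_k(i)-1})/\sqrt{h_k},\qquad k=1,\dots,K .
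\]
Up to sign, the numerators of level $k$ are increments of $W$ over intervals of length at most $5h_k$. So coordinates of levels $k$ and $l$ have covariance at most $5(3R)^{-|k-l|/2}$ in absolute value. The covariance matrix of $Y^i$ therefore has norm at most $15$, and $\E e^{|Y^i|^2/60}\le2^K$. By Jensen's inequality,
\[
\E\max_i|Y^i|^2\le60K\log4 .
\]

Let $J$ be the index with $S_J=M$. Both brackets in the definition of $Z_j$ are non-negative, so $Z_j^2\le(S_J-S_j)^2+(S_J-S_{j-1})^2$. Thus $\sum_kZ_{j_k(J)}^2/h_k\le|Y^J|^2$. Keep only the $K$ terms $j=j_k(J)$ in \eqref{slope}, and apply Jensen's inequality to the average over $k$ and to the expectation. The expectation in \eqref{slope} is then at least
\[
K\exp\Big(-\frac{\E M^2}{2t_0}-\frac{\E|Y^J|^2}{2K}\Big)\ge c_3K ,
\]
because $\E M^2\le6h_0$. Choose $h^*$ small and integrate over $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
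Condition on $T$. Since $\rho_d\le1$, by enlarging $c$ we may assume that $\delta$ is small in terms of $\alpha$ and $\beta$. Apply Lemma \ref{noise} with the power of $2$ in $[\delta,2\delta)$. Its exceptional event has probability at most $4\delta^2\le\delta$. Outside that event both $T$ and $[X]^n$ map $[t_0,\TT]$ into $[\alpha/2,2\beta]$. The bound now follows from \eqref{comp1} if $d\le1/\delta$, and from \eqref{comp2} otherwise.

For the two consequences, note that $\delta_n\to0$ by continuity of $T$, and that $\delta_n\le n^{-1}\sup_{s\le\TT}\sigma_s^2$ in the second case. Then let $\alpha\downarrow0$ and $\beta\uparrow\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
Condition on $T$, and take $\alpha,\beta,A>0$ with $\alpha\le T_{t_0}$, $T_\TT\le\beta$ and $\delta_n\le\delta:=A/n$. Constants may now also depend on $A$. Put $a_j=T_{t_j}$ and $D_j=[X]^n_{t_j}-a_j$. Since $r\ge r_n$, condition \eqref{sep} gives $\Lambda^7/(nr)\to0$. In particular $\delta\le r$ for large $n$, and then $\sum_{I_k}v_i\le g_k+\delta\le2g_k$.

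By \eqref{split}, $D=M-B$, where $M_j=\sum_{i\le nt_j}v_i(\zeta_i^2-1)$ and $\langle B\rangle\le\delta/\sqrt r$. Apply \eqref{bern} to each $M_j-M_i$ with $y=2\log(d+1)+y_0$. With probability at least $1-e^{-y_0}$ we get $\langle M\rangle\le2\sqrt{2\delta y}+2\delta y/\sqrt r$. Thus
\begin{equation}\label{holder}
\langle D\rangle=O_\P\big(\sqrt{\Lambda/n}\big),\qquad\langle D\rangle/\sqrt r=o_\P(1).
\end{equation}
So, with probability tending to one, all increments of $a+\theta D$, $0\le\theta\le1$, are within a factor $2$ of those of $a$. Lemma \ref{hessian} then applies along this segment with comparable values of $r$, $\Lambda$ and $\langle\cdot\rangle$. By Taylor's formula,
\begin{align*}
\sqrt n\,|\Psi(a+D;u)-\Psi(a;u)-\partial_M\Psi(a;u)|
&\le c\sqrt n\big(\Lambda\langle B\rangle+\Lambda^{5/2}r^{-1/2}\langle D\rangle^2\big)\\
&=O_\P\big(\Lambda^{7/2}/\sqrt{nr}\big).
\end{align*}
This is \eqref{expansion}.

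The main term is $L_n=\sum_ib_i(\zeta_i^2-1)$, where $b_i=\sqrt n\,\gamma_kv_i$ for $i\in I_k$. By Lemma \ref{faces},
\begin{equation}\label{lind}
V_n=2\sum_ib_i^2\le4A\sum_kg_k\gamma_k^2\le c,\qquad\max_ib_i^2\le\frac c{nr}\to0 .
\end{equation}
Let $(x_n)$ be a bounded real sequence, possibly depending on $T$. The variable $L_n$ is uncorrelated with every $\zeta_i$. Apply Lindeberg's theorem to $(x_nL_n,X_{\lfloor ns_1\rfloor/n},\dots,X_{\lfloor ns_l\rfloor/n})$, along subsequences on which $x_n^2V_n$ converges. It shows that
\[
\E\big[\chi\,(e^{\mathrm ix_nL_n}-e^{-x_n^2V_n/2})\mid T\big]\to0
\]
whenever $\chi$ is a bounded continuous function of finitely many values of $X$. By density in $L^1$, this holds for every bounded $\sigma(T,X)$-measurable $\chi$. By conditioning on $\sigma(T,X)$, it holds for every bounded $\chi$. Taking $x_n=x$ and integrating over $T$ gives the stable convergence.
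\end{proof}

\begin{proof}[Proof of Corollary \ref{feasible}]
We keep the notation above. Let
\[
\Gamma^2=\sum_kg_k(\hat\gamma_k-\gamma_k)^2,\qquad E_j=\sum_{k\le j}g_k(\hat\gamma_k-\gamma_k).
\]
Then $\langle E\rangle\le\Gamma$ by Cauchy--Schwarz, and $\Gamma^2=\partial_E\Psi(a+D;u)-\partial_E\Psi(a;u)$. Lemma \ref{hessian} and \eqref{holder} give $\Gamma=O_\P(\Lambda^3/\sqrt{nr})=o_\P(1)$.

The variable $H_k=(ng_k^{-1}\sum_{I_k}v_i^2\zeta_i^4)^{1/4}$ has mean at most $c$, and it is a $c(nr)^{-1/4}$-Lipschitz function of $\zeta$. Gaussian concentration yields
\[
\E\max_kH_k\le c+c(nr)^{-1/4}\sqrt{\log d}=O(1).
\]
Put $\tilde V_n=\frac23\sum_ib_i^2\zeta_i^4$. By the triangle inequality,
\[
|\hat V_n^{1/2}-\tilde V_n^{1/2}|\le\Gamma\max_kH_k^2=o_\P(1).
\]
By \eqref{lind}, $\tilde V_n$ has bounded mean $V_n$ and variance tending to zero. Thus $\hat V_n-V_n=o_\P(1)$. To conclude, take $x_n=x/\sqrt{V_n}$ in the previous proof.
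\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Fix an integer $R_0\ge16$ and let $b=1/(2m+2)$. For large $n$ set
\begin{gather*}
K=\Big\lfloor\log_2d\wedge\frac{b\log n}{2\log(3R_0)}\Big\rfloor,\qquad R=\big\lfloor\tfrac13n^{b/(2K)}\big\rfloor,\\
h_K=\frac{\lceil n^{1-b}\rceil}n,\qquad\kappa^2=\frac{\log R}{2n}.
\end{gather*}
Then $K\ge1$, $R\ge R_0$, $\log R\ge b\log n/(4K)$ and $h_0\le2n^{-b/2}$. Let the initial cell start at $\lceil nt_0\rceil/n$, so that the endpoints of all gaps are sampling times. Since
\[
\kappa h_K^{-m-1/2}\le n^{-b/2}\sqrt{\log n}\to0,
\]
for large $n$ and uniformly in $d$ we have $\kappa\le\frac12\sqrt{h_K}$ and $T^\tau\in\mathcal S_m$ for all $\tau$. As $2^K\le d$ and times may be repeated, Lemma \ref{tree} gives
\begin{equation}\label{apart}
\rho_d(C_0,C_\tau)\ge(C_0-C_\tau)(\bt^\tau;\half)\ge c\sqrt{\frac{K\log n}n}\ge2c_*\varepsilon_{n,d},
\end{equation}
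where $c_*>0$ depends only on $m,t_0,\TT,R_0$.

Let $P_0$ and $P_\tau$ be the laws of the observations under the clocks $t$ and $T^\tau$. Let $\bar P$ be the average of $P_\tau$ when all slots are selected independently and uniformly. Under $P_\tau$ the $i$th increment has variance $(1+p_i^\tau)/n$, where $p_i^\tau\in[0,\frac12]$ is the mean of $q_\tau$ over the $i$th sampling interval. A Gaussian integral gives
\[
\int\frac{dP_\tau}{dP_0}\frac{dP_{\tau'}}{dP_0}\,dP_0=\prod_i(1-p_i^\tau p_i^{\tau'})^{-1/2}
\le\exp\Big(\sum_ip_i^\tau p_i^{\tau'}\Big)\le e^{n\kappa^2N}=R^{N/2},
\]
where $N$ is the number of gaps selected by both trees.

Let $\pi_k=\E R^{N/2}$ for two independent trees of depth $k$. If their first slots differ, then $N=0$. Otherwise $N$ is one plus the sum of two independent copies of the count for depth $k-1$. Thus
\[
\pi_0=1,\qquad\pi_k=1-R^{-1}+R^{-1/2}\pi_{k-1}^2 .
\]
By induction $\pi_k\le1+4R^{-1/2}\le2$. Hence $\chi^2(\bar P,P_0)\le4R^{-1/2}$, and
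\begin{equation}\label{tv}
\sup_A|\bar P(A)-P_0(A)|\le R_0^{-1/4}.
\end{equation}

For (i), take $R_0=16$ and $A=\{\rho_d(\hat C,C_0)<c_*\varepsilon_{n,d}\}$. By \eqref{apart}, on $A$ we have $\rho_d(\hat C,C_\tau)\ge c_*\varepsilon_{n,d}$ for every $\tau$. By \eqref{tv}, $P_0(A^c)+\bar P(A)\ge\frac12$. So either $P_0(A^c)\ge\frac14$, or $P_\tau(A)\ge\frac14$ for some $\tau$.

For (ii), the upper bound is Theorem \ref{upper}. For the lower bound, observe that the remainder and variance estimates in the proof of Theorem \ref{clt} depend on the clock and the times only through $\alpha,\beta,A,r,\Lambda$. For $T^\tau$ and $\bt^\tau$ the first three can be fixed, while $r\ge n^{-1/2}$ and $\Lambda\le\log n$ for large $n$. Hence, under $P_\tau$ and uniformly in $\tau$ and $d$,
\[
(C^n-C_\tau)(\bt^\tau;\half)=O_\P(n^{-1/2})=o_\P(\varepsilon_{n,d}).
\]
By \eqref{apart}, the event $\{\rho_{d_n}(C^n,C_0)\ge c_*\varepsilon_{n,d_n}\}$ has $\bar P$-probability tending to one. By \eqref{tv}, its $P_0$-probability is at least $1-R_0^{-1/4}-o(1)$. Since $R_0$ is arbitrary, (ii) follows.
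\end{proof}

\end{document}
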